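# Per-Node Edge Attacks on Mean-Aggregation GCNs: A Quadratic Worst-Case Generalization Floor from Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for adversarially trained Graph Convolutional Networks (GCNs) contain a term that does not shrink as labels are added. If the adversary may flip $\epsilon_A$ edges at every node, this term has order $\rho=\min\{1,\epsilon_A/(d_{\min}+1)\}$, where $d_{\min}$ is the minimum degree. We ask how much of it is real. We study GCNs of fixed depth and width with the random-walk filter and bounded weights and features, in the worst case over undirected graphs of any size and feature dimension. With one or two layers, the generalization gap tends to zero. With three or more, it tends to a floor of at most order $\rho^2$, whatever the training algorithm. For the logistic loss and smooth increasing activations such as Tanh and ELU, two steps of full-batch adversarial training attain this order at width one. The graphs that attain it are exponentially large in the number of labels, and we show that they must be. Node attacks that keep the features bounded produce no floor at any depth.

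## 1 Introduction

A structure attack changes the prediction at a node by inserting and deleting edges. Cao *et al.* (2025) analyze adversarial training against the attacks $\|\widetilde A-A\|_\infty\le\epsilon_A$, which give every node its own budget of flips. For normalized filters, a fixed step size and a fixed number of iterations, their bound on the generalization gap has order

$$\frac{\epsilon_A}{d_{\min}+1}+\frac1n ,$$

where $n$ is the number of labeled nodes. The first term survives as $n\to\infty$. Their bound for node attacks has the same shape.

This term might be an artifact of the proof, since only finitely many attacks exist. However, an inserted edge can reach any node, so the adversarial loss at one node depends on the entire graph. This leads to our question:

*Do per-node edge attacks create a generalization gap that no graph-independent number of labels can remove, and if so, how large is it?*

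We answer it for the random-walk filter, with bounded features and weights and fixed widths. Our contributions are as follows.

- We bound the non-vanishing term by $O(\rho^2)$ in place of $O(\rho)$, uniformly over the weights. We remove it entirely for at most two layers, for graphs of bounded degree, and for node attacks that keep the features bounded.
- We prove a matching lower bound $\Omega(\rho^2)$ for every depth $K\ge3$, with the logistic loss and smooth increasing activations. It is realized by gradient descent and holds for every training sample.
- In that setting, we show that pushing the worst-case gap below the floor on graphs with $N$ nodes takes $\Theta(\log N)$ labels.

| Attack | Depth | Reference | Algorithm | Gap as $n\to\infty$ |
|---|---|---|---|---|
| Node | any | Cao *et al.* (2025) | SGD | $O(\epsilon_x)$ |
| Structure | any | Cao *et al.* (2025) | SGD | $O(\rho)$ |
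| Node, $\epsilon_x\le d^{-1/2}$ | any | Theorem 1 | any | $0$ |
| Structure | $K\le2$ | Theorem 2 | any | $0$ |
| Structure | $K\ge3$ | Theorem 2 | any | $O(\rho^2)$ |
| Structure | $K\ge3$ | Theorem 3 | gradient descent | $\Omega(\rho^2)$ |

Table 1: Non-vanishing part of the worst-case gap ($\epsilon_x$: feature budget; $d$: feature dimension). Our rows use the assumptions of Section 4.2.

## 2 Related Work

**Adversarial generalization of GCNs.** The closest work is Cao *et al.* (2025). It combines the stability analysis of Verma and Zhang (2019) with the approximate smoothness of Xiao *et al.* (2022). Wen *et al.* (2025) use transductive Rademacher complexity for additive feature perturbations. Sun and Lin (2024) and Liang *et al.* (2026) give PAC-Bayesian bounds for graph classification, where each example is a whole graph. Gosch *et al.* (2023) advocate per-node budgets in adversarial training. We know of no earlier lower bound on the generalization gap under such budgets.

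**Finite perturbation sets.** With $k$ perturbations per input, the VC dimension of the robust loss grows by a factor $O(\log k)$ [Attias *et al.*, 2022]. For arbitrary perturbation sets, uniform convergence can fail [Montasser *et al.*, 2019]. In our problem $k$ grows with the graph, and we determine when that growth matters.

**Lower bounds for gradient methods.** Xiao *et al.* (2022) bound argument stability from below for an approximately smooth function. Our construction draws on stochastic convex optimization. From there it takes a maximum over exponentially many subsets [Feldman, 2016] and the idea of letting early gradient steps write the sample into the weights [Amir *et al.*, 2021; Schliserman *et al.*, 2024]. The new ingredient is a graph on which competition for edge budgets implements this maximum.

## 3 Problem Setting

**Notations.** We write $|\cdot|$ for the Euclidean norm or for cardinality, $\|\cdot\|$ for the maximum absolute row sum, and $\|\cdot\|_2$ for the spectral norm.

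The graph is simple and undirected, with node set $V$, $|V|=N$, and all degrees at least $d_{\min}$. The closed neighborhood of $u$ is $\mathcal N(u)$. The random-walk filter $P=g(A)$ has $P_{ut}=1/|\mathcal N(u)|$ for $t\in\mathcal N(u)$ and zero entries elsewhere. The rows of $X\in\mathbb R^{N\times d}$ are the features $x_t$.

For a stochastic matrix $Q$ and weights $W_j\in\mathbb R^{d_{j-1}\times d_j}$ with $d_0=d$, a $K$-layer GCN computes

$$Z_1=XW_1,\qquad Z_{j+1}=\sigma(QZ_j)W_{j+1},\qquad f_W(Q,v)=(QZ_K)(v).$$

An output nonlinearity is absorbed into the loss. The row $Z_j(t)$ is the $j$-th *message* of $t$. It is *clean* when $Q=P$.

Fix an integer $\epsilon=\epsilon_A\ge1$ and put $\rho=\min\{1,\epsilon/(d_{\min}+1)\}$. An *attack* is a set $E$ of node pairs to be flipped, with every node in at most $\epsilon$ pairs. Equivalently, $\widetilde A$ is the adjacency matrix of a simple undirected graph and $\|\widetilde A-A\|\le\epsilon$. With $P_E=g(\widetilde A)$, the adversarial loss is

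$$\tilde\ell_W(v,y)=\max_E\ \ell\big(f_W(P_E,v),y\big).$$

The sample $S=\{(v_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ on labeled nodes. The generalization gap is

$$G(W)=\mathbb E_{\mathcal D}\,\tilde\ell_W(v,y)-\frac1n\sum_{i=1}^n\tilde\ell_W(v_i,y_i).$$

## 4 Main Result

We define the floor, list the assumptions, and then treat the two kinds of attack. All proofs are in the appendices.

### 4.1 Generalization Floor

**Definition 1 (Generalization Floor).** *Let $\mathcal W$ be the set of admissible weights, and let*

$$\Gamma_n=\sup\ \mathbb E_S\sup_{W\in\mathcal W}|G(W)|.$$

*The outer supremum ranges over all graphs with degrees at least $d_{\min}$, admissible features of any dimension, and distributions $\mathcal D$. The floor is $\Gamma_\infty=\limsup_{n\to\infty}\Gamma_n$.*

An upper bound on $\Gamma_n$ covers every algorithm with output in $\mathcal W$, however long it runs.

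### 4.2 Assumptions

**Assumption 1.** *The label set is finite, and $\sigma$ and $\ell(\cdot,y)$ are Lipschitz.*

**Assumption 2.** *The depth $K$ and the widths $d_1,\dots,d_K$ are fixed, $|x_t|\le1$ for all $t$, and $\mathcal W=\{W:\max_j\|W_j\|_2\le C_w\}$.*

**Assumption 3 (lower bounds only).** *We have $d_K=1$, $C_w\ge2$ and $\ell(f,y)=\log(1+e^{-yf})$ for $y=\pm1$. Also $\sigma(0)=0$, and $\sigma'$ is positive and Lipschitz.*

**Remarks.** The upper bounds allow ReLU and multi-class cross-entropy. Assumption 3 allows Tanh, ELU and the identity. Cao *et al.* bound the row sums of the weights. We use the spectral norm because, under row-sum bounds, orthonormal features prevent uniform convergence even without an attack. The weights in Theorem 3 are bounded in both norms.

Positive constants $c,C$ depend only on $K$, the widths, $C_w$, $\sigma$ and $\ell$. A subscript shows any further dependence. Throughout, $n\ge2$.

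### 4.3 Generalization Bounds

#### Node Perturbations

In this part only, the adversary leaves the edges alone and moves every feature vector by at most $\epsilon_x$ in $\ell_\infty$.

**Theorem 1 (No Floor under Node Attacks).** *Under Assumptions 1 and 2, if $\epsilon_x\le d^{-1/2}$, then on every graph*

$$\mathbb E_S\sup_{W\in\mathcal W}|G(W)|\le C\,n^{-1/2}\log^{3/2}n.$$

**Remarks.** The condition on $\epsilon_x$ says that each perturbation has Euclidean norm at most one, like the features themselves.

#### Structural Perturbations

Write $P_E=P_E^{\rm old}+P_E^{\rm new}$, where $P_E^{\rm new}$ holds the entries at inserted edges. In the *frozen network*, inserted edges carry the clean messages $Z_j$:

$$\hat Z_1=Z_1,\qquad \hat U_j=P_E^{\rm old}\hat Z_j+P_E^{\rm new}Z_j,\qquad \hat Z_{j+1}=\sigma(\hat U_j)W_{j+1}.$$

Its output is $\hat f_W(E,v)=\hat U_K(v)$.

**Lemma 1.** *Under Assumptions 1 and 2, $|f_W(P_E,v)-\hat f_W(E,v)|\le C\rho^2$. The difference is zero for $K=1$ and at most $C\epsilon/|\mathcal N(v)|$ for $K=2$.*

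The main step of the upper bound is to show that the frozen network has no floor.

**Theorem 2 (Upper Bounds).** *Let Assumptions 1 and 2 hold, and put $s=\max\{4,\,d_1+\dots+d_K\}$.*

*(a) For every $K$, $\ \Gamma_n\le C\rho^2+C_\epsilon(\log n/n)^{1/s}$.*

*(b) If $K\le2$, then $\Gamma_\infty=0$. The same holds for every $K$ if the maximum degree is bounded by a constant.*

*(c) On every graph with $N\ge2$ nodes,*

$$\mathbb E_S\sup_{W\in\mathcal W}|G(W)|\le C\sqrt{\frac{\log N}{n}}\ \log\Big(e+\frac n{\log N}\Big).$$

For the lower bound we use full-batch adversarial training, as in Algorithm 1 of Cao *et al.* without the regularizer:

$$W^{t+1}=W^t-\frac\eta n\sum_{i=1}^n\nabla_W\,\ell\big(f_{W^t}(P_{E_i},v_i),y_i\big),\tag{1}$$

where $E_i$ is any attack attaining $\tilde\ell_{W^t}(v_i,y_i)$.

**Theorem 3 (Lower Bound).** *Let Assumptions 1–3 hold, with $K\ge3$ and $d_1=\dots=d_K=1$. There is $\eta_0>0$, depending only on $K$ and $\sigma$, with the following property. For all $\epsilon$, $d_{\min}$, $n$ and $0<\eta\le\eta_0$, there are a graph, features, a distribution and an initialization such that two steps of (1) stay in $\mathcal W$ and give*

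$$G(W^2)\ge c\,\eta\,\rho^2\qquad\text{for every sample } S.$$

*The graph has at most $\exp(C_{\epsilon,d_{\min},\eta}\,n)$ nodes.*

Padding with zeros embeds this network in any wider one, which gives the following.

**Corollary 1 (Depth Threshold).** *Under Assumptions 1–3,*

$$\Gamma_\infty=0\quad(K\le2),\qquad\qquad c\rho^2\le\Gamma_\infty\le C\rho^2\quad(K\ge3).$$

*Fix $K\ge3$, $\epsilon$, $d_{\min}$ and $0<\delta<c\rho^2$. On graphs with at most $N$ nodes, the number of labels needed to make the worst-case expected uniform gap at most $\delta$ is $\Theta(\log N)$.*

**Remarks.** The two factors of $\rho$ have separate origins. Inserted neighbors make up a fraction $\rho$ of a neighborhood, and the adversary can shift what they send by a further $\rho$. From depth three on, the edits behind this shift can compete with edits around the target for the budgets of shared nodes. The outcome of the competition can identify the target, even when every message is a scalar.

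Theorem 2(a) improves the non-vanishing term of the stability bound, but its vanishing term is slower than $1/n$. Some slowdown is unavoidable for a uniform bound, even at depth two.

**Proposition 1.** *Let Assumptions 1–3 hold, with $K=2$, hidden width $h$, and $\sigma$ equal to Tanh or ELU. Then $\Gamma_n\ge c_{\epsilon,d_{\min}}\,n^{-2/h}$.*

**Remarks.** For $h\ge5$, two-layer structure attacks are therefore polynomially worse than the node attacks of Theorem 1. At the width $h=16$ used by Cao *et al.*, the bound is $n^{-1/8}$.

## 5 Conclusions

Per-node edge attacks do create a generalization floor. It is quadratic in the relative budget, and it first appears at three layers. It also requires unbounded degrees and exponentially many nodes, so it limits graph-independent guarantees and is not a prediction for benchmark-sized graphs. We have not determined the exact rate at depth two or treated the symmetric normalized filter.

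## A Preliminaries and Proof of Theorem 1

**Lemma 2.** *(a) An attack changes row $u$ of $P$ by at most $2\epsilon/|\mathcal N(u)|$ in $\ell_1$. Hence $\|P_E-P\|\le2\rho$. Also $P_E^{\rm old}\le(1+\epsilon)P$ entrywise.*

*(b) Messages and outputs are bounded by $C$ and are $C$-Lipschitz in $Q$ with respect to $\|\cdot\|$. If $\sigma'$ is Lipschitz, the same is true of their gradients in $W$.*

*(c) Consider two runs with the same $Q$. Put $\xi(t)=|Z_1(t)-Z_1'(t)|$ and $\omega=\max_{j\ge2}\|W_j-W_j'\|_2$. Then*

$$|Z_j(t)-Z_j'(t)|\le C\big[(Q^{j-1}\xi)(t)+\omega\big],\qquad |f(Q,v)-f'(Q,v)|\le C\big[(Q^K\xi)(v)+\omega\big].$$

*Proof.* Let $J$ be the attacked closed neighborhood of $u$. The $\ell_1$ change is $2\big(1-|J\cap\mathcal N(u)|/\max\{|J|,|\mathcal N(u)|\}\big)$, and $|J|\ge\max\{1,|\mathcal N(u)|-\epsilon\}$. This gives (a). Parts (b) and (c) follow by induction on the layer. For gradients, apply the induction to $\dot Z_{j+1}=(\sigma'(QZ_j)\odot Q\dot Z_j)W_{j+1}+\sigma(QZ_j)\dot W_{j+1}$. ∎

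Let $\tau_W(t)\in\mathbb R^p$, with $p=d_1+\dots+d_K$, list the clean messages of $t$. The next lemma is a variant of the covering bound of Zhang (2002).

**Lemma 3.** *Given probability measures $\mu_1,\dots,\mu_m$ on $V$ and $\delta\in(0,1]$, the set $\mathcal W$ splits into at most $\exp(C\delta^{-2}\log 2m)$ cells. Within each cell, $\omega\le\delta$ and $\sum_t\mu_i(t)|\tau_W(t)-\tau_{W'}(t)|\le\delta$ for all $i$.*

*Proof.* Define a seminorm on $\mathbb R^d$ by

$$\|w\|_*=\max_{i,\ 0\le j<K}\ \sum_t(\mu_iP^j)(t)\,|\langle x_t,w\rangle|.$$

At a standard Gaussian vector $\mathbf g$, each of the $mK$ terms is 1-Lipschitz with mean at most one. Hence $\mathbb E\|\mathbf g\|_*\le1+\sqrt{2\log(mK)}$.

By the dual Sudakov inequality [Pajor and Tomczak-Jaegermann, 1986], the Euclidean unit ball is covered by $\exp(C(\mathbb E\|\mathbf g\|_*/\delta)^2)$ balls of $\|\cdot\|_*$-radius $\delta$. Cover each column of $W_1$ in this way, cover the other weights by a grid, and apply Lemma 2(c). ∎

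We pass from cells to gaps by symmetrization and Dudley's bound [Srebro *et al.*, 2010]. Suppose that for every sample, $\mathcal W$ splits into $e^{\Lambda(\delta)}$ cells on which each of the $n$ losses varies by at most $\delta$, with $\Lambda$ non-increasing. Then

$$\mathbb E_S\sup_W|G(W)|\le C\inf_{0<\alpha\le1}\Big[\alpha+n^{-1/2}\int_{\alpha/2}^1\sqrt{1+\Lambda(\delta)}\,d\delta\Big].\tag{2}$$

**Proof of Theorem 1.** The adversary adds to each row of $Z_1$ a point of the zonotope $\mathcal Z(W_1)=\{\zeta W_1:\|\zeta\|_\infty\le\epsilon_x\}$. By Lemma 2(c), the adversarial losses at $v$ under $W$ and $W'$ differ by at most $C$ times

$$\sum_tP^K_{vt}\,|x_t(W_1-W_1')|+\omega+\operatorname{dist}_{\rm Hausdorff}\big(\mathcal Z(W_1),\mathcal Z(W_1')\big).$$

Lemma 3 handles the first two terms. For the third we sample generators, as in Bourgain *et al.* (1989).

The rows $w_k$ of $W_1$ satisfy $\epsilon_x\sum_k|w_k|\le C_1:=C_w\sqrt{d_1}$. So the support function of $\mathcal Z(W_1)$ is $\theta\mapsto C_1\mathbb E|\langle U,\theta\rangle|$ for a random vector $U$ in the unit ball of $\mathbb R^{d_1}$. By symmetrization and contraction, some average over $\lceil\delta^{-2}\rceil$ copies of $U$ approximates it within $C\delta$ on the unit sphere.

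Rounding the copies to a $\delta$-net leaves $\exp(C\delta^{-2}\log(2/\delta))$ possibilities. Thus $\Lambda(\delta)\le C\delta^{-2}\log(2n/\delta)$, and (2) applies with $\alpha=n^{-1/2}$. ∎

## B Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Let $\tilde Z_j$ be the true attacked messages. Then

$$P_E\tilde Z_j-\hat U_j=P_E^{\rm old}(\tilde Z_j-\hat Z_j)+P_E^{\rm new}(\tilde Z_j-Z_j).$$

By Lemma 2, $\|P_E^{\rm new}\|\le2\rho$, and the rows of $\tilde Z_j-Z_j$ have norm at most $C\rho$. Induction gives the bound $C\rho^2$.

The last term vanishes for $j=1$, which settles $K=1$ and gives $\tilde Z_2=\hat Z_2$. For $K=2$, only row $v$ of $P_E^{\rm new}$ remains, and its sum is at most $2\epsilon/|\mathcal N(v)|$. ∎

**Lemma 4.** *For the adversarial losses of the frozen network, one may take $\Lambda(\delta)=C_\epsilon\delta^{-s}\log(2n/\delta)$.*

*Proof.* We group weights so that an attack on one can be transported to the other by relabeling nodes.

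*Influence.* For a sampled node $v$, put

$$a_v(u)=\frac1{|\mathcal N(u)|}\sum_{j=0}^{K-1}P^j_{vu},\qquad \nu_v(t)=\sum_{j=1}^KP^j_{vt}=\sum_{u\in\mathcal N(t)}a_v(u).$$

We view both as measures. The measure $\nu_v$ has mass $K$. List its values in decreasing order as $\nu_{v,1},\nu_{v,2},\dots$, and define

$$\Psi_v(r)=(\epsilon+1)\sum_{i=1}^r\nu_{v,\lceil i/(\epsilon+1)\rceil}.$$

This function is non-decreasing and at most $(\epsilon+1)^2K$.

*The cells.* Apply Lemma 3 to the measures $\nu_{v_i}/K$ with accuracy $\delta^2$, and fix a reference point $W^*$ in each cell. Take a $\delta$-net of the range of $\tau$. Its $k\le C\delta^{-p}$ points are the *colors*.

Let $\chi_W(t)$ be the color nearest to $\tau_{W^*}(t)$ if $|\tau_W(t)-\tau_{W^*}(t)|\le\delta$. Otherwise let it be the color nearest to $\tau_W(t)$. In both cases $|\chi_W-\tau_W|\le2\delta$.

Let $N_\gamma$ count the nodes of color $\gamma$. Refine the cells according to the $k$ integers $\lfloor(k/\delta)\sum_i\Psi_{v_i}(N_\gamma)\rfloor$. This multiplies their number by at most $(C_\epsilon nk/\delta)^k$.

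Fix $W,W'$ in one refined cell and a sampled node $v$, and drop the subscript $v$. Let $B=\{t:\chi_W(t)\ne\chi_{W'}(t)\}$. Markov's inequality and the monotonicity of every $\Psi_{v_i}$ give

$$\nu(B)\le2K\delta,\qquad\sum_\gamma|\Psi(N_\gamma)-\Psi(N'_\gamma)|\le\delta.\tag{3}$$

*Transporting an attack.* Given $E$, put $b(t)=\nu(t)+\sum_{u:\{u,t\}\in E}\nu(u)$. The $i-1$ nodes of largest $\nu$ contribute to $b$ at no more than $(i-1)(\epsilon+1)$ nodes. So the $r$-th largest value of $b$ is at most $\Psi(r)-\Psi(r-1)$.

For each color with $N_\gamma>N'_\gamma$, select the $N_\gamma-N_\gamma'$ nodes of that $\chi_W$-color with the smallest $b$. Let $R$ be the set of selected nodes. By (3), $b(R)\le\delta$.

Counting nodes of each color shows that there is an injection $\iota:V\setminus R\to V$ that is the identity outside $B$ and satisfies $\chi_{W'}\circ\iota=\chi_W$. It maps $B\setminus R$ into $B\cup R$. Let $E'$ be the image under $\iota$ of the pairs of $E$ that avoid $R$. This is an attack.

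Let $F$ consist of $\mathcal N(B\cup R)$ and the $E$-partners of nodes in $R$. Then $a(F)\le\nu(B)+b(R)\le C\delta$. At any $u\notin F$, the attacks $E$ and $E'$ delete the same edges, and they insert neighbors with the same multiset of colors.

*Comparing outputs.* Compare the frozen runs $(W,E)$ and $(W',E')$, and put $\Delta_j(u)=|\hat Z_j(u)-\hat Z_j'(u)|$. By the preceding paragraph and Lemma 2(a),

$$|\hat U_j(u)-\hat U_j'(u)|\le C_\epsilon\Big[(P\Delta_j)(u)+\delta+\frac{\mathbf 1_F(u)}{|\mathcal N(u)|}\Big].$$

Also $\Delta_{j+1}\le C|\hat U_j-\hat U_j'|+C\delta$. Unrolling gives

$$|\hat f_W(E,v)-\hat f_{W'}(E',v)|\le C_\epsilon\big[(P^K\Delta_1)(v)+\delta+a(F)\big]\le C_\epsilon\delta.$$

Maximize over $E$, exchange $W$ and $W'$, and rescale $\delta$. ∎

For part (b), fix $\Delta\ge1$. Call a node *small* if $|\mathcal N(t)|\le\Delta$, and *large* otherwise. In the *truncated network*, large nodes always send their clean messages, and small nodes update using $P_E$.

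**Lemma 5.** *For the adversarial losses of the truncated network at $n$ small nodes, one may take $\Lambda(\delta)=C_{\epsilon,\Delta,\delta}\log 2n$.*

*Proof.* Here "bounded" means bounded by $C_{\epsilon,\Delta,\delta}$. We use representative families [Bollobás, 1965; Monien, 1985]. Every family of $q$-element sets has a subfamily of size at most $\binom{q+r}q$ with this property: any set of size at most $r$ that is disjoint from a member of the family is disjoint from a member of the subfamily.

*The relevant nodes.* The output at $v$ is computed on the tree of walks from $v$ in the attacked graph with self-loops. A walk stops at a large node or at length $K$, and the leaves send clean messages.

Call a node *active* if it occurs as an internal vertex of this tree. Active nodes are small, and there are at most $r_0=(\Delta+\epsilon)^{K-1}$ of them. We may assume that every pair of $E$ has an active endpoint.

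Let $H$ be the smallest set that contains $v$ and contains $\mathcal N(u)$ for each active $u\in H$. Then $|H|\le r_0\Delta$. Let $\Omega$ be the set of nodes reachable from one of the $n$ given nodes by a clean path of length at most $r_0$ that is small except possibly at its last node. Then $H\subseteq\Omega$ and $|\Omega|\le n\Delta^{r_0}$.

Let $Y$ be the set of nodes outside $H$ that are active or are endpoints of $E$. Let $\bar Y$ be $Y$ together with the clean neighborhoods of its active nodes. Its size is bounded. Every node of $\bar Y\cap H$ is inactive, since otherwise one of its neighbors in $Y$ would belong to $H$.

*A bounded set of substitutes.* The *type* of a tuple of distinct nodes records three things:

- the values of $\tau_W$, rounded to a $\delta$-net;
- which entries are small;
- each neighborhood of a small entry that lies inside the tuple, as a set of indices.

View a $q$-tuple as a subset of $[q]\times V$. For each type of length up to the bound on $|\bar Y|$, choose a representative subfamily with $r=qr_0\Delta$. Let $T_W$ be the set of nodes used. It is bounded and does not depend on $v$ or $E$.

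Enumerate $\bar Y$ as a tuple, and apply the representative property to $([q]\times H)\setminus\bar Y$. We obtain a type-preserving injection $\phi:\bar Y\to T_W$ such that $\phi(t)\in H$ implies $\phi(t)=t$.

Define $E'$ as follows, where $y\in Y$ and $h\in H$:

- keep the pairs inside $H$, and apply $\phi$ to the pairs inside $Y$;
- replace an insertion $\{y,h\}$ by $\{\phi y,h\}$;
- replace a deletion $\{y,h\}$ by $\{\phi y,\phi h\}$.

In the last case $h$ is inactive, so $y$ is active and $h\in\bar Y$. No budget is exceeded.

For active $h\in H$, we have $\mathcal N(h)\subseteq H$, while $\phi(Y)$ avoids $H$. For active $y\in Y$, we have $\mathcal N(\phi y)=\phi(\mathcal N(y))$, and this set contains a node $h\in H$ only if $h\in\mathcal N(y)$. So at these nodes insertions remain insertions and deletions remain deletions. The tree for $E'$ is therefore isomorphic to the tree for $E$, and the leaf messages differ by at most $2\delta$.

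*The cells.* Apply Lemma 3 to the point masses on $\Omega$. Refine the cells by the type of an enumeration of $T_W$, and by the positions and identities of its entries in $\Omega$. This gives at most $(2n)^{C_{\epsilon,\Delta,\delta}}$ cells.

If $W,W'$ share a cell, there is a bijection $\Omega\cup T_W\to\Omega\cup T_{W'}$ that fixes $\Omega$ and preserves the type. Each internal vertex of the tree for $E'$ lies, with its clean neighborhood, entirely in $\Omega$ or entirely in $T_W$. So the bijection carries $E'$ to an attack with an isomorphic tree, whose output under $W'$ is within $C\delta$ of the original output. Maximize over $E$, exchange $W$ and $W'$, and rescale $\delta$. ∎

**Proof of Theorem 2.** (a) Combine Lemmas 1 and 4 with (2), taking $\alpha=(\log n/n)^{1/s}$.

(b) For $K=1$, the frozen network is exact. For $K=2$, it is within $C\epsilon/\Delta$ of the true network at large nodes, by Lemma 1. The truncated network is within $C\epsilon/\Delta$ at small nodes, because the second message of a large node moves by at most that much.

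Taking $\Delta$ large, Lemmas 4 and 5 give $\Lambda(\delta)\le C_{\epsilon,\delta}\log2n$ for the true losses. Let $n\to\infty$ and then $\alpha\to0$ in (2). If all degrees are below $\Delta$, the truncated network is exact at every depth, and Lemma 5 suffices.

(c) Apply Lemma 3 to all $N$ point masses. Lemma 2(c) with $Q=P_E$ gives $\Lambda(\delta)\le C\delta^{-2}\log N$. Take $\alpha=\min\{1,\sqrt{\log N/n}\}$ in (2). ∎

## C Proof of Theorem 3

Put $m=2n$, $D=\max\{d_{\min}+1,C_0\epsilon\}$ and $\gamma=\epsilon/D$, where the integer $C_0=C_0(K,\sigma)$ is large. Then $c\rho\le\gamma\le1/C_0$. Put $\lambda=c_0\eta/n^2$ with $c_0$ small, and $M=2^m\lceil C_Dn^2/\eta\rceil$ with $C_D$ large.

The constants in $O(1/M)$ may depend on $D$. All other implied constants depend only on $K$ and $\sigma$.

### C.1 The Instance

**Features.** Take orthonormal vectors $e_0$, $e_u$ for $u\in[m]$, and $e_I$ for nonempty $I\subseteq[m]$. Set $e_\emptyset=0$, and define

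$$x_{I,u}=\Big(\frac12-\lambda|I|\Big)e_0-\frac1{4m}\sum_{u'\in I}e_{u'}\pm\frac14e_I,$$

with the plus sign exactly when $u\in I$. These vectors have norm at most one. Any feature not specified below is zero.

**Trees.** A *type* is an element $\theta\in\{0,1\}^m$. For a feature $x$ and a set $\Theta$ of $2^{m-1}$ types, the tree $T(x,\Theta)$ has its root at level $K-1$. Each node at level two or higher has $M$ children on the next level down. The children of a level-two node are of two kinds:

- Half are *feeders*. Each has $M$ leaves, at level zero, with feature $x$.
- Half are *switches*. They have no children and are divided equally among the types in $\Theta$.

The tree thus has $L=M^{K-2}/2^m$ switches of each type in $\Theta$.

**The graph.** It has four parts.

1. *Targets and relays.* Each target $v\in[m]$ is joined to the roots of $D-1$ copies of $T(e_v,\{\theta:\theta_v=1\})$. These copies form the *relay family* of $v$.
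2. *Baits.* For each pair $(I,u)$ there is a *bait family* of $\epsilon$ copies of $T(x_{I,u},\{\theta:\theta_u=0\})$.
3. *Blockers.* For each type there are $(D-1)L$ nodes with feature $-e_0$, numbered cyclically. Within each family, number the switches of that type, and join the $r$-th switch to blockers $r+1,\dots,r+\epsilon$. Each blocker then meets at most $\epsilon$ switches of any one family.
4. *Ground.* This is a clique $M$ times as large as the rest of the graph. Leaves and blockers are joined to all of it, and each switch is joined to $D$ of its nodes.

All degrees are at least $D-1\ge d_{\min}$, and the size is as claimed.

The distribution is uniform on the targets, with label $-1$. Hence the adversary maximizes $f$, and the derivative of the loss is $\Theta(1)$ on the relevant range.

Write $W_1=w$, with coordinates $w_0,w_u,w_I$. Initialize with $w=e_0$ and $W_j=1$ for $j\ge2$. Gradients are bounded, so the first two iterates are within $O(\eta)$ of $W^0$ and lie in $\mathcal W$.

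### C.2 Optimal Attacks

Put $z_{I,u}=\langle x_{I,u},w\rangle$ and

$$\psi(z)=W_K\,\sigma\big(\cdots W_3\,\sigma\big(\tfrac12W_2\,\sigma(z)\big)\cdots\big),\qquad \Phi_I(v)=\frac{(D-1)\psi(w_v)+\epsilon\,\psi(z_{I,v})}{D+\epsilon}.$$

Then $\psi(0)=0$, and $\psi'=\Theta(1)$ on the relevant range.

**Lemma 6.** *Let $W$ be within $O(\eta)$ of $W^0$. Suppose that $|z_{I,u}-z_{I,v}|\le c_2\gamma$ for all $I,u,v$, where $c_2=c_2(K,\sigma)$ is small. Then for each target $v$,*

$$\max_Ef_W(P_E,v)=\max_I\Phi_I(v)+O(1/M).$$

*If one set $I$ maximizes $z_{I,v}$ with a lead of at least $\lambda/2$, then every optimal attack satisfies $\nabla_wf_W(P_E,v)=\nabla_w\Phi_I(v)+O(1/M)$.*

*Proof.* Fix an attack $E$, and form $Q$ from $P_E$ as follows. Keep the rows of targets and switches. Make the row of each node with children uniform on its children. Make all other rows uniform on the ground.

Then $\|Q-P_E\|=O(1/M)$. By Lemma 2(b), we may compute values and gradients with $Q$.

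*Messages.* All messages of the ground vanish. By induction on the level, a tree node at level $l$ has $Z_j=0$ for $j\le l$. It has $Z_j=O(\gamma)$ for $j\ge l+2$, because all but $O(\gamma)$ of a switch's row lies on the ground. Blockers have $Z_j=0$ for $j\ge2$. All but $O(\gamma)$ of a target's row lies on relay roots, whose first $K-1$ messages vanish. So the last message $Z_K$ is $O(\gamma)$ at every node other than a root.

Suppose that $i$ of the $\epsilon$ blocker edges of some switch survive. That switch can then insert at most $i$ neighbors, each with $Z_1\le\frac12+O(\eta)$. Its first pre-activation is therefore at most $-i/(8D)$, and it equals zero if $i=0$.

The last message of a root increases in each such pre-activation, with slope at least $c/M^{K-2}$. Hence the root of $T(x,\Theta)$ satisfies

$$Z_K\le\psi(\langle x,w\rangle)-\frac{c_1}{DM^{K-2}}\cdot\#\{\text{surviving blocker edges of the tree}\},\tag{4}$$

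with equality if none survive.

Let $\kappa>0$ be the value of $\psi(1/2)$ at $W^0$. Bait roots have $Z_K=\kappa+O(\gamma+\eta)$, and all other nodes have $Z_K=O(\gamma+\eta)$.

*Attaining $\Phi_I(v)$.* Join $v$ to the $\epsilon$ roots of the bait family $(I,v)$. Delete every blocker edge of that family and of the relay family of $v$. The two families use disjoint types, so no budget is exceeded. The output is $\Phi_I(v)$.

*Competition for blockers.* Now let $E$ be arbitrary. Suppose it joins $v$ to $\epsilon-j$ bait roots, so that it makes at most $j$ other flips at $v$. Call one of these baits *matched* if its second index is $v$, and let $k$ be the number of unmatched ones. Let $\Xi$ count the surviving blocker edges in all relay and bait trees whose roots are adjacent to $v$ after the attack.

Take a type with $\theta_v=1$, and let $k_\theta$ of the inserted baits use it. At least $D-1-j+k_\theta$ of these trees use the type, each with $\epsilon L$ blocker edges. Its blockers can lose only $\epsilon(D-1)L$ edges in total. So at least $\epsilon L(k_\theta-j)$ edges survive.

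Each unmatched bait uses half of the $2^{m-1}$ types with $\theta_v=1$. Summing over these types gives

$$\Xi\ge\epsilon M^{K-2}(k-2j)/4.\tag{5}$$

*The upper bound.* Put $r=\psi(w_v)=O(\eta)$ and $b=\max_I\psi(z_{I,v})$, and let $J$ be the attacked closed neighborhood of $v$. Since the first $K-1$ messages of roots vanish, $Z_K(v)=O(j/D)$. An unmatched bait has $\psi(z_{I,u})\le b+Cc_2\gamma$.

Apply (4), and bound half of the resulting $\Xi$ term by (5). For $c_2$ small, we obtain

$$\sum_{t\in J}\big(Z_K(t)-r\big)\le\big[\epsilon(b-r)-r\big]-\big(\kappa-O(\gamma+\eta)\big)j-\Pi,$$

where

$$\Pi=c\gamma k+\sum_{\text{matched baits }(I,v)}\big(b-\psi(z_{I,v})\big)+\frac{c_1\Xi}{2DM^{K-2}}\ \ge0.$$

The square bracket is $O(\epsilon)$ and equals $(D+\epsilon)(\max_I\Phi_I(v)-r)$. Also $D+\epsilon-2j\le|J|\le D+\epsilon$. Dividing by $|J|$, for $C_0$ large and $\eta_0$ small, gives

$$(D+\epsilon)\Big(\max_I\Phi_I(v)-f_W(Q,v)\Big)\ge\frac\kappa2\,j+\Pi.\tag{6}$$

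This proves the first claim.

*Gradients.* For an optimal attack, the right side of (6) is $O(1/M)$. Since $M\lambda$ is large, it follows that $j=k=0$ and that all inserted baits come from the leading set $I$. Moreover, only an $O(1/M)$ fraction of the switches in the attached trees keep a blocker edge.

Every other switch in these trees has $Z_2=0$ identically in $W$. For this fixed $Q$, the output is a nested average of the second messages of feeders and switches. So its gradient is $\nabla_w\Phi_I(v)+O(1/M)$. ∎

### C.3 Two Gradient Steps

Let $n_u$ be the multiplicity of target $u$ in the sample, and let $I^*=\{u:n_u>0\}$. Write $z_{I,v}=\beta(I)\pm w_I/4$, where $w_\emptyset=0$ and

$$\beta(I)=\frac{w_0}2+\sum_{u\in I}\Big(-\lambda w_0-\frac{w_u}{4m}\Big).\tag{7}$$

We use

$$(D+\epsilon)\nabla_w\Phi_I(v)=(D-1)\psi'(w_v)\,e_v+\epsilon\,\psi'(z_{I,v})\,x_{I,v}.$$

The coordinate formulas below hold up to $O(1/M)$, which is negligible next to $\lambda$ and $\eta\gamma^2$.

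**First step.** At $W^0$, the set $I=\emptyset$ leads by $\lambda$. Lemma 6 gives $w_u=-\Theta(\eta)\,n_u/n$ and $w_I=0$ after the update.

**Second step.** For $c_0$ small, the summand in (7) is now at least $\lambda$ for $u\in I^*$ and at most $-3\lambda/4$ otherwise. So $I^*$ leads by at least $\lambda/2$.

Every training node lies in $I^*$, so its baits carry the component $+e_{I^*}/4$. After the update, $w_{I^*}=-\Theta(\eta\gamma)$, and the other coordinates $w_I$ are zero.

For $u\in I^*$, the coordinate $w_u$ changes by $-\Theta(\eta)n_u/n+O(\eta\gamma/m)$, which is negative. For $u\notin I^*$ it stays zero. Hence $I^*$ still maximizes $\beta$.

**The gap.** At $W^2$ we have $|z_{I,u}-z_{I,v}|=O(\eta\gamma)$, so Lemma 6 applies when $\eta_0$ is small.

- An unsampled target has $w_v=0$ and $\max_Iz_{I,v}=\beta(I^*)+\Theta(\eta\gamma)$.
- A sampled target has $w_v<0$ and $\max_Iz_{I,v}\le\beta(I^*)$.

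Up to $O(1/M)$, the unsampled targets share one adversarial loss $\ell^+$. Each sampled target has loss $\ell_v\le\ell^+-c\eta\gamma^2$. Since $m=2n$,

$$G(W^2)=\sum_{v\in I^*}\Big(\frac{n_v}n-\frac1m\Big)(\ell^+-\ell_v)+O(1/M)\ \ge\ \frac c2\,\eta\gamma^2-O(1/M).$$

As $\gamma\ge c\rho$, the theorem follows. ∎

**Proof of Corollary 1.** Theorem 3 with $\eta=\eta_0$ and Theorem 2(a,b) give the floor. The size bound in Theorem 3 shows that $\Omega(\log N)$ labels are needed. Theorem 2(c) shows that $O(\log N)$ suffice. ∎

## D Proof of Proposition 1

Use $m$, $D$, $\gamma$, the ground and the vectors $e_I$ as in Appendix C, with $M$ sufficiently large. The constants $c$ may now depend on $D$.

Let $W_2=h^{-1/2}\mathbf 1$ and $F(z)=h^{-1/2}\sum_k\sigma(z_k)$. The function $F$ is 1-Lipschitz. It is negative and strongly convex on the cube $[-2a,-a]^h$, where $a=1/(8\sqrt h)$. Choose $p_1,\dots,p_m$ in this cube at mutual distances at least $cn^{-1/h}$.

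**The instance.** Features lie in $\mathbb R^h\oplus\operatorname{span}\{e_I\}$. Target $v$ has $D-1$ private neighbors, which are joined to the ground. These $D$ nodes all have feature $p_v$.

For each $(I,u)$ there are $\epsilon$ bait nodes with feature $p_u$. Each has $M$ private leaves, joined to the ground, with feature

$$\beta_u\mathbf 1+\tfrac12\mathbf 1_{u\notin I}\,e_I,\qquad\text{where}\quad F(\beta_u\mathbf 1)=\frac14-\frac{F(p_u)}{D+\epsilon}.$$

All features have norm at most one. The distribution is uniform on the targets, with label $-1$.

Let $I^*$ be the set of sampled targets. In $W^\delta$, the first layer is the identity on $\mathbb R^h$, sends $e_{I^*}$ to $\delta\mathbf 1$, and sends the other $e_I$ to zero.

**Optimal attacks.** Replace the rows of all non-targets as in Lemma 6, at a cost of $O(1/M)$. A bait $(I,u)$ then has last message $\frac14-F(p_u)/(D+\epsilon)+\omega_{I,u}$. Here $\omega_{I,u}=\Theta(\delta)$ if $I=I^*$ and $u\notin I^*$, and $\omega_{I,u}=0$ otherwise. The last message of a target is at most $O(\gamma)$, and all others vanish.

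Suppose an attack joins $v$ to only $\epsilon-j$ baits. Keep these, cancel all other flips, and add $j$ more baits. The sum of last messages around $v$ is $O(\epsilon)$ and rises by at least $(\frac14-O(\gamma))j$. The neighborhood grows by at most $2j$ nodes. So the output rises if $j>0$, and an optimal attack inserts $\epsilon$ baits $(I_l,u_l)$.

For such an attack, strong convexity gives

$$
\begin{aligned}
(D+\epsilon)f&=F\Big(\frac{Dp_v+\sum_lp_{u_l}}{D+\epsilon}\Big)+\sum_l\Big(\frac14-\frac{F(p_{u_l})}{D+\epsilon}+\omega_{I_l,u_l}\Big)\\
&\le\frac{D\,F(p_v)}{D+\epsilon}+\frac\epsilon4+\sum_l\big(\omega_{I_l,u_l}-c\,|p_{u_l}-p_v|^2\big),
\end{aligned}
$$

with equality when every $u_l=v$.

**The gap.** Take $\delta=c'n^{-2/h}$ with $c'$ small, so that every summand with $u_l\ne v$ is negative. Passing from $W^0$ to $W^\delta$ then leaves the losses of sampled targets unchanged, up to $O(1/M)$. It raises the loss of each unsampled target by at least $c\delta$.

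At least half of the targets are unsampled, so $G(W^\delta)-G(W^0)\ge c\delta/3$. One of the two gaps therefore has absolute value at least $c\delta/6$. ∎

## References

[Amir *et al.*, 2021] I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[Attias *et al.*, 2022] I. Attias, A. Kontorovich, and Y. Mansour. Improved generalization bounds for adversarially robust learning. *JMLR*, 23, 2022.

[Bollobás, 1965] B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 16, 1965.

[Bourgain *et al.*, 1989] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162, 1989.

[Cao *et al.*, 2025] C. Cao, H. Li, Y. Wang, R. Wu, and H. Chen. Adversarial training for graph convolutional networks: Stability and generalization analysis. *IJCAI*, pages 4797–4805, 2025.

[Feldman, 2016] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

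[Gosch *et al.*, 2023] L. Gosch, S. Geisler, D. Sturm, B. Charpentier, D. Zügner, and S. Günnemann. Adversarial training for graph neural networks: Pitfalls, solutions, and new directions. *NeurIPS*, 2023.

[Liang *et al.*, 2026] Z. Liang, X. Yi, Q. Wen, and S. Jin. PAC-Bayesian adversarially robust generalization for message passing graph neural networks: A sensitivity analysis. arXiv:2606.06293, 2026.

[Monien, 1985] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics*, 25, 1985.

[Montasser *et al.*, 2019] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[Pajor and Tomczak-Jaegermann, 1986] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 97, 1986.

[Schliserman *et al.*, 2024] M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

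[Srebro *et al.*, 2010] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[Sun and Lin, 2024] T. Sun and J. Lin. PAC-Bayesian adversarially robust generalization bounds for graph neural network. arXiv:2402.04038, 2024.

[Verma and Zhang, 2019] S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. *KDD*, 2019.

[Wen *et al.*, 2025] W. Wen, H. Li, T. Gong, and H. Chen. Towards generalization bounds of GCNs for adversarially robust node classification. *ICLR*, 2025.

[Xiao *et al.*, 2022] J. Xiao, Y. Fan, R. Sun, J. Wang, and Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. *NeurIPS*, 2022.

[Zhang, 2002] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.
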